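\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Qbb}{\mathbb{Q}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bphi}{\boldsymbol{\phi}}

\begin{document}

\title{A Short Proof of Universal Approximation\\ for Fully Connected Binarized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
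\maketitle

\begin{abstract}
Binarized neural networks (BNNs) save memory and time by using only the values $\pm1$ for their hidden weights and activations. Yayla, G\"unzel, Ramosaj and Chen showed that fully connected BNNs with two hidden layers still have the universal approximation (UA) property for Lipschitz functions on compact sets. Their proof tiles the input space with parallelotopes and obtains the output weights from a linear system. We give a short, self-contained proof with neither a tiling nor a linear system. One neuron can separate any two inputs, so by compactness finitely many neurons separate all pairs of inputs whose function values are far apart. A single formula then gives the rest of the network. The proof covers every continuous function on a compact set.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Evaluating a large neural network (NN) takes many multiplications and much memory. Binarization~\cite{courbariaux} reduces both costs, since each weight is stored in one bit and inner products become bit counts. It also raises the question of which functions can still be approximated.

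For fully connected BNNs (FC-BNNs), the obstacle is that no hidden weight may be zero. A neuron in the first layer cannot read one coordinate and ignore the others, so the usual partition of the input space into axis-parallel cubes is not available. The main theorem of Yayla et al.~\cite[Theorem~5]{yayla} states that two hidden layers suffice nevertheless. They prove it by replacing the cubes with slanted cells that binary weights can describe.

We show that the cells need not be described at all. The only task of the first layer is to distinguish two inputs whenever their function values are far apart. Such \emph{pairs} of inputs form a compact set, and each neuron takes care of an open set of pairs. Any finite subcover is therefore a suitable first layer.

\textbf{Our contributions} are as follows:
\begin{itemize}
\item In Section~\ref{sec:two}, we prove the UA theorem for two hidden layers and real inputs by this argument. The proof uses only the definitions and elementary facts about compact sets, and can be read on its own. It needs continuity rather than Lipschitz continuity. For Lipschitz functions, we also give an explicit first layer and bounds on the layer sizes.
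\item In Section~\ref{sec:binary}, we obtain the UA theorem for binary inputs from one identity, without a determinant or a case distinction on the dimension.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. For completeness, Sections~\ref{sec:negative} and~\ref{sec:output} prove the two remaining results of~\cite{yayla} by condensed forms of the original arguments. Section~\ref{sec:conclusion} closes with a comparison of the proofs.

\section{Related Work}
\label{sec:related}

UA theorems for real weights go back to~\cite{cybenko}, among others. Two kinds of elementary proof are relevant here: (i) proofs that partition the input space and (ii) proofs that separate points.

Proofs of the first kind build a piecewise constant approximation from two hidden layers of threshold neurons, see~\cite{blum} and, for general polyhedral pieces,~\cite{khalife}. The work of~\cite{spallanzani} does this with weights in $\{-1,0,1\}$, and~\cite{redfern} outlines a construction with rectangles for a binary network that processes each coordinate separately. These networks are not fully connected. The closest work is~\cite{yayla}, which contains the only earlier proof for the present model that we know of. We keep its division of labor, in which the first layer encodes the input and the second layer recognizes the code. We also keep its recognizing neuron, whose weights equal the pattern to be recognized; this is a textbook device for Boolean functions~\cite{mehlig}. A neuron with constant output appears in~\cite{yayla} as a repair for dimension one. We use it throughout, which removes the linear system.

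Proofs of the second kind combine separation of points with compactness, as in Stone's proof of the Stone--Weierstrass theorem~\cite{stone}. For NNs with real weights, this approach is taken in~\cite{monico} with three hidden layers and in~\cite{sung} with two. Both works use separators for a point and a closed set, and then for two closed sets. We only separate two points, and we apply compactness once, in the space of pairs. Passing to a finite subcover of a set of pairs is itself a standard topological device. Our observation is that it replaces the entire geometric construction in~\cite{yayla}.

UA results for other quantized models include those for stochastic computing~\cite{wang}, one-bit networks with quadratic or ReLU activation~\cite{gunturk}, fixed-point arithmetic~\cite{park} and quantized transformers~\cite{zhang}. None of the results cited in this section is used in our proofs.

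\section{System Model}
\label{sec:model}

We use the model of~\cite{yayla} and write vectors in bold. A \emph{neuron} with $m$ inputs is a pair $(\bv,b)$ of a weight vector $\bv\in\{\pm1\}^m$ and a threshold $b\in\Rbb$. On input $\bz\in\Rbb^m$ it outputs $\sigma_b(\bv^\top\bz)$, where
\begin{equation*}
\sigma_b(t):=\begin{cases} 1 & \text{if } t>b,\\ -1 & \text{if } t\le b.\end{cases}
\end{equation*}
For binary $\bz$, the XNOR and popcount implementation described in~\cite{yayla} computes the same value.

A \emph{hidden layer} is a finite list of neurons, each of which reads the whole output of the preceding layer. The first hidden layer reads the input $\bx\in X\subseteq\Rbb^d$, where $X$ is nonempty. An \emph{FC-BNN} consists of $h$ consecutive hidden layers, and its output $\Ocal(\bx)$ is a linear combination, with real \emph{output weights}, of the neurons in the last one. There is no output bias. We write $\Ocal^{h=1}$ or $\Ocal^{h=2}$ to indicate the depth.

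\section{One Hidden Layer, FC-BNN, Binary Inputs}
\label{sec:binary}

We begin with binary inputs, for which every function can be represented exactly~\cite[Theorem~2]{yayla}.

\begin{theorem}\label{thm:binary}
For every $f:\{\pm1\}^d\to\Rbb$ there is an FC-BNN with one hidden layer such that $\Ocal^{h=1}(\bx)=f(\bx)$ for all $\bx\in\{\pm1\}^d$.
\end{theorem}

\begin{proof}
For $\bc,\bx\in\{\pm1\}^d$ we have $\bc^\top\bx>d-1$ if and only if $\bc=\bx$. Hence
\begin{equation*}
f(\bx)=\sum_{\bc\in\{\pm1\}^d} f(\bc)\,\frac{1+\sigma_{d-1}(\bc^\top\bx)}{2}.
\end{equation*}
The constant $1$ is the output of any neuron with threshold $-d-1$, so the right-hand side is a linear combination of neurons.
\end{proof}

\section{Negative Result: One Hidden Layer, FC-BNN, Real Inputs}
\label{sec:negative}

For real inputs, the four-point argument of~\cite[Lemmas~3 and~4]{yayla} shows that a second hidden layer is necessary. Let $d\ge2$ and let $\be_1,\be_2$ be the first two unit vectors. The following lemma applies, for example, to $f(\bx)=1-x_1^2$.

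\begin{lemma}\label{lem:negative}
If $f:[-1,1]^d\to\Rbb$ satisfies $f(\pm\be_1)=0$ and $f(\pm\be_2)=1$, then every FC-BNN with one hidden layer differs from $f$ by at least $1/2$ at one of these four points.
\end{lemma}

\begin{proof}
The outputs of a neuron $(\bv,b)$ at $\be_i$ and $-\be_i$ add up to $\sigma_b(1)+\sigma_b(-1)$, which does not depend on $i$. By linearity, neither does $\Ocal^{h=1}(\be_i)+\Ocal^{h=1}(-\be_i)$. The corresponding sums for $f$ are $0$ and $2$, so the four absolute errors add up to at least $2$.
\end{proof}

\section{Two Hidden Layers, FC-BNN, Real Inputs}
\label{sec:two}

We now prove the main theorem. Since Lipschitz functions are continuous, it contains~\cite[Theorem~5]{yayla}.

\begin{theorem}\label{thm:main}
Let $X\subseteq\Rbb^d$ be compact, let $f:X\to\Rbb$ be continuous, and let $\eps>0$. Then there is an FC-BNN with two hidden layers such that
\begin{equation*}
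\sup_{\bx\in X}\left|\Ocal^{h=2}(\bx)-f(\bx)\right|<\eps .
\end{equation*}
\end{theorem}

\begin{proof}
\textbf{First Layer:} Consider the compact set
\begin{equation*}
K:=\{(\bx,\by)\in X\times X : |f(\bx)-f(\by)|\ge\eps/2\}.
\end{equation*}
Each neuron $(\bv,b)$ defines an open set $\{(\bx,\by):\bv^\top\by<b<\bv^\top\bx\}$, and it has different outputs at the two points of any pair in this set. These open sets cover $K$. Indeed, if $(\bx,\by)\in K$, then $\bx\ne\by$. Taking $v_i=1$ if $x_i\ge y_i$ and $v_i=-1$ otherwise gives $\bv^\top\bx-\bv^\top\by=\sum_i|x_i-y_i|>0$, which leaves room for $b$.

Take the $n\ge1$ neurons of a finite subcover as the first layer, and let $\bphi:X\to\{\pm1\}^n$ be its output. Then $\bphi(\bx)\ne\bphi(\by)$ for all $(\bx,\by)\in K$, that is,
\begin{equation}\label{eq:separate}
\bphi(\bx)=\bphi(\by)\quad\Longrightarrow\quad|f(\bx)-f(\by)|<\eps/2 .
\end{equation}

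\textbf{Second Layer:} Let $P\subseteq X$ contain exactly one preimage of each of the finitely many values attained by $\bphi$, and put
\begin{equation}\label{eq:network}
\Ocal^{h=2}(\bx):=\sum_{\bp\in P} f(\bp)\,\frac{1+\sigma_{n-1}\big(\bphi(\bp)^\top\bphi(\bx)\big)}{2}.
\end{equation}
This is an FC-BNN: its second layer consists of the neurons $(\bphi(\bp),n-1)$ for $\bp\in P$ and one neuron with threshold $-n-1$, which supplies the constant $1$.

The number $\bphi(\bp)^\top\bphi(\bx)$ is a sum of $n$ signs, so it exceeds $n-1$ if and only if $\bphi(\bp)=\bphi(\bx)$. Hence $\Ocal^{h=2}(\bx)=f(\bp)$ for the unique $\bp\in P$ with $\bphi(\bp)=\bphi(\bx)$. By~\eqref{eq:separate}, the error is below $\eps/2$ at every $\bx\in X$.
\end{proof}

\begin{remark}[Explicit layers]\label{rem:explicit}
Compactness gives no bound on $n$, but for Lipschitz $f$ a first layer satisfying~\eqref{eq:separate} can be written down. As in~\cite{yayla}, it uses $d$ weight vectors and equally spaced thresholds. Since all norms on $\Rbb^d$ are equivalent, we may assume $|f(\bx)-f(\by)|\le\lambda\norm{\bx-\by}_\infty$ with $\lambda>0$. Put
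\begin{equation*}
\delta:=\frac{\eps}{2\lambda},\qquad R:=\max_{\bx\in X}\norm{\bx}_1,\qquad T:=\delta\Zbb\cap[-R,R].
\end{equation*}
For $0\le k\le d$, let $\bu_k$ have $+1$ in its first $k$ entries and $-1$ in the others. Take all neurons $(\bu_k,b)$ with $1\le k\le d$ and $b\in T$.

To check~\eqref{eq:separate}, let $(\bx,\by)\in K$ and $\bz:=\bx-\by$, so that $|z_i|\ge\delta$ for some $i$. From $2z_i=\bu_i^\top\bz-\bu_{i-1}^\top\bz$ and $\bu_0=-\bu_d$ we get $|\bu_k^\top\bz|\ge\delta$ for some $k\ge1$. Let $s<t$ be the two numbers $\bu_k^\top\bx$ and $\bu_k^\top\by$. The interval $[s,t)\subseteq[-R,R]$ has length at least $\delta$, so it contains some $b\in T$, and $\sigma_b(s)\ne\sigma_b(t)$.

For fixed $k$, the $|T|$ neurons produce at most $|T|+1$ output patterns. The network~\eqref{eq:network} therefore has $d|T|$ neurons in the first layer and at most $(|T|+1)^d+1$ in the second, where $|T|\le4\lambda R/\eps+1$.
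\end{remark}

\section{Binary Weights in the Output Layer}
\label{sec:output}

The real output weights can be traded for one scaling factor by duplicating neurons, as in~\cite[Theorem~6]{yayla}. Fixing the denominator in advance shortens the argument.

\begin{theorem}\label{thm:output}
For every FC-BNN $\Ocal$ and every $\eps>0$ there are $\alpha\in\Qbb$ and an FC-BNN $\widetilde\Ocal$ of the same depth, with all output weights in $\{\pm1\}$, such that $\sup_{\bx\in\Rbb^d}|\Ocal(\bx)-\alpha\,\widetilde\Ocal(\bx)|<\eps$.
\end{theorem}

\begin{proof}
Let $a_1,\dots,a_m$ be the output weights of $\Ocal$. Choose an integer $q>m/\eps$ and nonzero integers $r_j$ with $|r_j-qa_j|\le1$. Replace the $j$-th neuron of the last hidden layer by $|r_j|$ copies, each with output weight $r_j/|r_j|$, and set $\alpha:=1/q$. All neurons have outputs $\pm1$, so the error is at most $\sum_j|a_j-r_j/q|\le m/q<\eps$.
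\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We proved that FC-BNNs with two hidden layers approximate every continuous function on a compact set. For the first layer, the proof in~\cite{yayla} selects a basis of sign vectors, controls the diameter of a parallelotope, places translates of it over $X$, and matches these translates with the cells cut out by neurons. The last step needs additional care for $d\ge3$, where that basis is not orthogonal and the edges of the cells follow the dual basis. One finite subcover replaces all of these steps. For the second layer, the proof in~\cite{yayla} relies on the binary-input theorem, where a linear system is shown to be solvable by Sylvester's determinant theorem and dimension one is treated separately. Formula~\eqref{eq:network} replaces this and states the output weights directly.

\end{document}
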